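\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{One Vertex at a Time: A Short Proof of the Limit Theorems\\ for the Asymmetric Nearest-Neighbor Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ASK-NN test of Zakharov, Oblovatny and Zaytsev compares a query sample with a reference sample by counting the arcs of the pooled $k$-nearest-neighbor graph that stay inside the reference sample. Its calibration rests on a central limit theorem, which they obtain from results of Bloemena and Henze. We give a short, self-contained proof. When the query vertices are deleted one at a time, the arc density of the remaining graph is a martingale. Its conditional variances are weighted empirical variances of bounded degrees, so their sum concentrates by the Efron--Stein inequality, and normality follows from Taylor's formula. We also prove the formula for the limiting variance and the consistency of the test. The proofs hold for all densities, every norm, and every fixed $k$ and dimension.
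\end{abstract}

\section{Introduction}

Many two-sample problems come with a distinguished sample. In monitoring a language model, for example, embeddings of a trusted context serve as a reference against which a response is checked. For such problems \citet{asknn} proposed ASK-NN, a one-sided form of the nearest-neighbor test of \citet{schilling} and \citet{henze}. Their main result (Theorem~3.1 there) says that the statistic is asymptotically normal under the null hypothesis, with a variance that does not depend on the common density. Their second theorem gives its limit under fixed alternatives.

The substance of those proofs lies in the works they cite. The exact moments and the normal limit come from \citet{bloemena}, and the geometric limits come from \citet{henze}. Normality is the difficult part, because the terms of the statistic are dependent in two ways: arcs share endpoints, and the fixed sample sizes tie all the labels together. The existing approaches described in Section~\ref{sec:related} compute moments of all orders, or pass to independent labels and back, or invoke a general normal approximation theorem.

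We use the fixed sample sizes directly. The full graph has exactly $nk$ arcs, and deleting the query vertices leaves exactly the arcs that ASK-NN counts. Under the null hypothesis, each deleted vertex is uniform among those still present. The centered statistic is therefore a sum of bounded martingale differences, one for each query point, with no remainder term.

This paper contributes the following:
\begin{itemize}
\item \textbf{A direct proof of asymptotic normality.} It consists of the identity~\eqref{eq:step}, one variance bound, and a Taylor expansion. No central limit theorem is quoted.
\item \textbf{A self-contained derivation of the variance.} We prove the exact formula and its distribution-free limit without using any result of Zakharov et al., Bloemena or Henze. The densities need not be continuous almost everywhere, as Henze assumes.
\item \textbf{Consistency from the same lemmas.} The two geometric lemmas used under the null hypothesis give the limit under alternatives in a few lines.
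\end{itemize}

\section{Related works}\label{sec:related}

\paragraph{Normal limits for graph-based tests.}
The classical tool for double-indexed permutation statistics is the method of moments \citep{daniels,pham}. \citet{chenfriedman} and \citet{zhuchen} apply Stein's method to independent labels and then condition on the sample size. \citet{athreya} characterize normality for independent labels and apply this to Poissonized samples. For Gaussian samples and $k=1$, \citet{chen26} obtains a normal limit from the general theorem of \citet{chatterjee}. Several of these works allow dense graphs or growing dimension, which we do not. Table~\ref{tab:routes} compares what the approaches require.

\paragraph{Martingale methods.}
The closest work is \citet{janson}, which extends results of \citet{hackl} on the number of visible edges when the vertices of a graph are uncovered in random order. We study the same process, run backwards. Janson uncovers vertices at independent times, decomposes the count using continuous-time martingales, proves a joint functional limit theorem, and returns to a fixed number of vertices by a random time change. Our single discrete martingale needs none of these steps. It is the reverse martingale of a $U$-statistic, which is due to \citet{hoeffding} and \citet{berk} and was used for normal limits by \citet{loynes} and \citet{weber}. What we add is the observation that, for ASK-NN, its conditional variances concentrate for an immediate reason and their limits never have to be computed. Our final Taylor expansion is the standard argument for martingale central limit theorems \citep{brown}. \citet{dette} also use a martingale for a nearest-neighbor test, but for a different statistic that is built sequentially.

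\paragraph{Nearest-neighbor geometry.}
Our geometric lemmas use known ideas, and we include their proofs for completeness. The cone argument goes back to \citet{stone} and \citet{bickelbreiman}. Poisson approximation at Lebesgue points is the method of \citet{henzepenrose} and \citet{penroseyukich}, and \citet{huangsen} use it for limits of permutation variances. The Efron--Stein inequality is also a familiar tool here; for instance, \citet{chen26} applies it to the permutation covariance of edge counts.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Approach & Source of normality & Fixed sample sizes \\
\midrule
\citet{pham} & moments of all orders & treated directly \\
\citet{zhuchen} & Stein's method, joint limit & by conditioning \\
\citet{chen26} & Chatterjee's theorem, interaction graphs & treated directly \\
\citet{janson} & functional martingale limit theorem & by a time change \\
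This paper & Taylor's formula for one martingale & treated directly \\
\bottomrule
\end{tabular}
\caption{Routes to a normal limit for within-sample edge counts.}
\label{tab:routes}
\end{table}

\section{Methods}

\subsection{Hypothesis testing problem}

We observe independent points $Z_1,\dots,Z_n$ in $\R^d$. The first $n_1$ are the \emph{reference} points and have density $f$. The remaining $n_2=n-n_1$ are the \emph{query} points and have density $g$. The null hypothesis $H_0$ is that $f=g$ almost everywhere. The dimension $d\ge1$, a norm $|\cdot|$ and an integer $k\ge1$ are fixed, and all limits are taken as
\[
n\to\infty,\qquad n_1/n\to\tau\in(0,1).
\]
We assume $n_1,n_2\ge2$ and $n>k$. Write $h=\tau f+(1-\tau)g$, $B_R=\{u:|u|\le R\}$ and $(m)_r=m(m-1)\cdots(m-r+1)$. Constants in $O(\cdot)$ are deterministic and do not depend on $n$ or on any running index.

Apart from elementary probability, we use three textbook facts.
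\begin{itemize}
\item \emph{The Efron--Stein inequality} \citep{efronstein,steele}. Let $F$ be a square-integrable function of independent variables $Z_1,\dots,Z_n$, and let $F^{(l)}$ be its value when $Z_l$ is replaced by an independent copy. Then $\V F\le\frac12\sum_l\E(F-F^{(l)})^2$.
\item \emph{Lebesgue's differentiation theorem.} If $f$ is integrable, then almost every $x$ is a Lebesgue point: for every $R$, $\int_{B_R}|f(x+\varepsilon u)-f(x)|\,du\to0$ as $\varepsilon\to0$.
\item \emph{L\'evy's continuity theorem.} If $\E e^{\mathrm{i}tW_n}\to\E e^{\mathrm{i}tW}$ for all real $t$, then $W_n\to W$ in distribution.
\end{itemize}

\subsection{Nearest-neighbor statistic and its geometry}

Spheres have Lebesgue measure zero, so distance ties have probability zero and we consider only configurations without them. Put $a_{ij}=1$, and draw an arc $i\to j$, if $Z_j$ is among the $k$ points nearest to $Z_i$, excluding $Z_i$ itself. Otherwise put $a_{ij}=0$. Every out-degree is $k$, and the in-degrees are $d_j=\sum_i a_{ij}$. The ASK-NN statistic and the two graph quantities that enter its variance are
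\[
T_n=\sum_{i,j\le n_1}a_{ij},\qquad
c_n=\frac1{nk}\sum_{j\le n}(d_j-k)^2,\qquad
v_n=\frac1{nk}\sum_{i,j\le n}a_{ij}a_{ji}.
\]

Cover the unit sphere by finitely many open balls of radius $1/2$ with centers $e_1,\dots,e_\gamma$ on the sphere. Write $\hat u=u/|u|$. The nonempty open cones $K_r=\{u\ne0:|\hat u-e_r|<1/2\}$ cover $\R^d\setminus\{0\}$. If $u$ and $w$ lie in the same cone and $|u|\le|w|$, then
\begin{equation}\label{eq:cone}
|w-u|\le(|w|-|u|)+|u|\,|\hat w-\hat u|<|w|.
\end{equation}

\begin{lemma}\label{lem:degree}
Every in-degree is at most $k\gamma$. Replacing one observation changes $O(1)$ entries of the matrix $(a_{ij})$.
\end{lemma}

\begin{proof}
Suppose that $k+1$ in-neighbors of $Z_j$ lie in $Z_j+K_r$. By \eqref{eq:cone}, the one farthest from $Z_j$ is closer to each of the other $k$ than to $Z_j$, a contradiction. If $Z_l$ is replaced, a row $i\ne l$ can change only if $a_{il}=1$ before or after the replacement. So at most $1+2k\gamma$ rows change, each in at most $2k$ entries.
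\end{proof}

Say that a statistic $F_n$ has \emph{bounded differences} if replacing one observation changes it by $O(1)$. In that case $\V F_n=O(n)$ by the Efron--Stein inequality, so
\begin{equation}\label{eq:ES}
(F_n-\E F_n)/n\to0\quad\text{in }L^2.
\end{equation}
By Lemma~\ref{lem:degree}, this applies to $T_n$, $nc_n$ and $nv_n$.

To find their means, take a Poisson process of intensity one on $\R^d$ and mark each point independently as a reference point with probability $p$. Add the origin and form the $k$-nearest-neighbor graph. Let $\delta$ be the in-degree of the origin, $\nu$ the number of points joined to it in both directions, and $\xi_p$ the number of reference points among its out-neighbors. The law of $(\delta,\nu)$ depends only on $k$, $d$ and the norm, and $\E\xi_p=kp$.

\begin{lemma}\label{lem:local}
For almost every $x$ with $f(x)>0$, the conditional law of
\[
\Bigl(d_1,\ \sum_{j\le n}a_{1j}a_{j1},\ \sum_{j\le n_1}a_{1j}\Bigr)
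\]
given $Z_1=x$ converges to the law of $(\delta,\nu,\xi_p)$, where $p=\tau f(x)/h(x)$.
\end{lemma}

\begin{proof}
Let $x$ be a Lebesgue point of both $f$ and $g$ with $f(x)>0$. Put $\varepsilon=(nh(x))^{-1/d}$ and apply the map $z\mapsto(z-x)/\varepsilon$, which preserves the graph and sends $Z_1$ to the origin. The other reference points now have intensity $(n_1-1)\varepsilon^df(x+\varepsilon u)$, which tends to $p$ in $L^1(B_{2R})$ for each fixed $R$. Their number in $B_{2R}$ is binomial and converges in law to a Poisson variable with mean $p\operatorname{vol}(B_{2R})$. Given that number, they are independent, with a common density that tends in $L^1$ to the uniform one. Hence they converge on $B_{2R}$, in total variation, to a Poisson process of intensity $p$. Independently, the query points do the same with intensity $1-p$; if $p=1$, their expected number tends to zero. The superposition of the two limits is the marked process above.

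Let $A_R$ be the event that every cone contains at least $k$ points in $B_R$. On $A_R$ the out-neighbors of the origin lie in $B_R$, and by \eqref{eq:cone} so do its in-neighbors. Whether a point $w\in B_R$ is an in-neighbor depends only on the points within distance $|w|$ of $w$, and these lie in $B_{2R}$. Thus on $A_R$ the triple is a function of the marked points in $B_{2R}$, and it is the same function for the sample and for the Poisson process. The upper limit of the total variation distance between the two laws is therefore at most the Poisson probability that $A_R$ fails. This tends to zero as $R\to\infty$, because each cone has infinite volume.
\end{proof}

\subsection{Distribution under $H_0$}

Assume $H_0$. Let $\F_m$ be the $\sigma$-field generated by the \emph{unordered} set $\{Z_1,\dots,Z_m\}$ and by $Z_{m+1},\dots,Z_n$. Then $\F_n\subset\F_{n-1}\subset\cdots$, and given $\F_m$, all orderings of the first $m$ points are equally likely. In particular, given $\F_n$, the reference sample is a uniform $n_1$-subset of the pooled sample. We begin with the exact moments.

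\begin{prop}\label{prop:moments}
Under $H_0$, we have $\E[T_n\mid\F_n]=\mu_n$ and $\V[T_n\mid\F_n]=U_n$, where
\[
\mu_n=k\frac{n_1(n_1-1)}{n-1},\qquad
U_n=nk\left[\frac{(n_1)_3\,n_2}{(n)_4}\,c_n+\frac{(n_1)_2(n_2)_2}{(n)_4}\Bigl(1+v_n-\frac{2k}{n-1}\Bigr)\right].
\]
\end{prop}

\begin{proof}
Any $r$ given vertices are all reference points with probability $\pi_r=(n_1)_r/(n)_r$, so the mean is $nk\pi_2=\mu_n$. Two arcs with $s\in\{0,1,2\}$ common endpoints are both counted with probability $\pi_{4-s}=\pi_4+sb_1+\binom s2b_2$, where
\[
b_1=\pi_3-\pi_4=\frac{(n_1)_3\,n_2}{(n)_4},\qquad
b_2=\pi_2-2\pi_3+\pi_4=\frac{(n_1)_2(n_2)_2}{(n)_4}.
\]
Over the $(nk)^2$ ordered pairs of arcs, $s$ sums to $\sum_j(k+d_j)^2=nk(c_n+4k)$, and $\binom s2$ sums to $nk(1+v_n)$. Hence the variance is
\[
nk\,[\,b_1c_n+b_2(1+v_n)+k\rho\,],\qquad \rho=4b_1+n(\pi_4-\pi_2^2).
\]
This count is valid for any simple digraph with constant out-degree $k$, and $\rho$ depends only on $n$ and $n_1$. The complete digraph has $k=n-1$, $c_n=0$, $v_n=1$ and variance zero. Therefore $\rho=-2b_2/(n-1)$.
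\end{proof}

\begin{prop}\label{prop:variance}
Under $H_0$, the following limits hold in $L^2$:
\begin{gather*}
c_n\to c_\infty:=\E(\delta-k)^2/k,\qquad v_n\to v_\infty:=\E\nu/k,\\
U_n/n\to\sigma^2:=k\tau^2(1-\tau)\bigl(\tau c_\infty+(1-\tau)(1+v_\infty)\bigr).
\end{gather*}
\end{prop}

\begin{proof}
By symmetry, $\E c_n=\E(d_1-k)^2/k$ and $\E v_n=\E\sum_ja_{1j}a_{j1}/k$. Degrees are bounded, so Lemma~\ref{lem:local} and bounded convergence give $\E c_n\to c_\infty$ and $\E v_n\to v_\infty$. Now apply \eqref{eq:ES} and substitute into the formula for $U_n$.
\end{proof}

\citet{asknn} take their constants $c_\infty^{(k)}$ and $v_\infty^{(k)}$ from \citet{henze}, as the limits in probability of $c_n$ and $v_n$. Limits are unique, so our $\sigma^2$ is their $\sigma^2(\tau,d,|\cdot|)$. We can now prove their main theorem.

\begin{theorem}\label{thm:clt}
Under $H_0$, for every density $f$,
\[
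W_n:=n^{-1/2}\Bigl(T_n-k\frac{n_1(n_1-1)}{n-1}\Bigr)\to\mathcal N(0,\sigma^2)\quad\text{in distribution},
\]
and $\V(n^{-1/2}T_n)\to\sigma^2$.
\end{theorem}

\begin{proof}
The conditional mean $\mu_n$ is not random, so $\V T_n/n=\E U_n/n\to\sigma^2$. It remains to prove normality.

\emph{Step 1: delete the query vertices.} The graph is built once, on all $n$ points, and neighbors are not recomputed after a deletion. Write the number of arcs, the degrees and the average degree of the subgraph on $\{1,\dots,m\}$ as
\[
S_m=\sum_{i,j\le m}a_{ij},\qquad
D_{m,i}=\sum_{j\le m}(a_{ij}+a_{ji}),\qquad
\bar D_m=\frac1m\sum_{i\le m}D_{m,i}=\frac{2S_m}m.
\]
Then $S_n=nk$, $S_{n_1}=T_n$ and $S_{m-1}=S_m-D_{m,m}$. For $n_1<m\le n$, the last relation gives
\begin{equation}\label{eq:step}
\frac{S_{m-1}}{(m-1)_2}-\frac{S_m}{(m)_2}=\frac{\bar D_m-D_{m,m}}{(m-1)_2}.
\end{equation}
Multiplying by $(n_1)_2$ and summing, we obtain
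\[
T_n-\mu_n=\sum_{m=n_1+1}^n\Delta_m,\qquad
\Delta_m=w_m(\bar D_m-D_{m,m}),\qquad w_m=\frac{(n_1)_2}{(m-1)_2}\le1.
\]
Each $S_m$ is $\F_m$-measurable, so $\Delta_m$ is $\F_{m-1}$-measurable. By Lemma~\ref{lem:degree}, $\Delta_m=O(1)$. Given $\F_m$, the point $Z_m$ is uniform among the $m$ remaining points, so $D_{m,m}$ is a uniform draw from their degrees. Thus
\[
\E[\Delta_m\mid\F_m]=0,\qquad
q_m:=\E[\Delta_m^2\mid\F_m]=w_m^2\Bigl(\frac1m\sum_{i\le m}D_{m,i}^2-\bar D_m^2\Bigr).
\]

\emph{Step 2: the sum $Q_n=\sum_{m>n_1}q_m$ concentrates.} By Lemma~\ref{lem:degree}, for each $m$, replacing one observation changes only $O(1)$ of the bounded numbers $D_{m,1},\dots,D_{m,m}$. It therefore changes $q_m$ by $O(1/m)$ and $Q_n$ by $O(n_2/n_1)=O(1)$. Martingale differences are orthogonal, so $\E Q_n=\V T_n$. Hence \eqref{eq:ES} gives $Q_n/n\to\sigma^2$ in $L^2$.

\emph{Step 3: Taylor's formula.} Fix $t\in\R$, on which the constants may now depend, and put
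\[
G_m=\exp\Bigl(\frac{\mathrm{i}t\Delta_m}{\sqrt n}+\frac{t^2q_m}{2n}\Bigr).
\]
Since $\Delta_m$ and $q_m$ are bounded,
\[
\E[G_m\mid\F_m]=e^{t^2q_m/(2n)}\Bigl(1-\frac{t^2q_m}{2n}+O(n^{-3/2})\Bigr)=1+O(n^{-3/2}).
\]
The product $G_{m+1}\cdots G_n$ is $\F_m$-measurable and has modulus at most $e^{t^2Q_n/(2n)}=O(1)$. Consequently $\E[G_m\cdots G_n]=\E[G_{m+1}\cdots G_n]+O(n^{-3/2})$, where the empty product is $1$. Summing over $n_1<m\le n$ gives
\[
\E\bigl[e^{\mathrm{i}tW_n}\,e^{t^2Q_n/(2n)}\bigr]=1+O(n^{-1/2}).
\]
The second factor is bounded, and by Step~2 it tends in probability to $e^{t^2\sigma^2/2}$. So $\E e^{\mathrm{i}tW_n}\to e^{-t^2\sigma^2/2}$, and L\'evy's theorem completes the proof.
\end{proof}

\subsection{Consistency}

Lemmas~\ref{lem:degree} and~\ref{lem:local} do not assume $H_0$, and they also yield the second theorem of \citet{asknn}. All integrals below are over $\{h>0\}$.

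\begin{theorem}\label{thm:lln}
For all densities $f$ and $g$,
\[
\frac{T_n}{nk}\to\tilde D(f,g,\tau):=\int\frac{\tau^2f^2}{\tau f+(1-\tau)g}
\]
in $L^2$, and hence in probability.
\end{theorem}

\begin{proof}
By symmetry among the reference points, Lemma~\ref{lem:local} and bounded convergence,
\[
\frac{\E T_n}{nk}=\frac{n_1}{nk}\,\E\sum_{j\le n_1}a_{1j}\to\tau\int\frac{\tau f}{h}\,f=\tilde D(f,g,\tau).
\]
Now apply \eqref{eq:ES}.
\end{proof}

\begin{prop}\label{prop:gap}
We have $\tilde D(f,g,\tau)\ge\tau^2$, with equality exactly when $f=g$ almost everywhere.
\end{prop}

\begin{proof}
Since $\int f=\int h=1$ and $f-h=(1-\tau)(f-g)$,
\[
\tilde D(f,g,\tau)-\tau^2=\tau^2\int\frac{(f-h)^2}{h}=\tau^2(1-\tau)^2\int\frac{(f-g)^2}{h}.\qedhere
\]
\end{proof}

\begin{remark}
Fix $\alpha\in(0,1)$ and reject $H_0$ when $T_n\ge\mu_n+z_{1-\alpha}\sqrt{U_n}$, where $z_{1-\alpha}$ is the standard normal quantile. Since $\sigma^2\ge k\tau^2(1-\tau)^2>0$, Proposition~\ref{prop:variance} and Theorem~\ref{thm:clt} show that the level tends to $\alpha$. Under a fixed alternative, Theorem~\ref{thm:lln} and Proposition~\ref{prop:gap} give $(T_n-\mu_n)/n\to k(\tilde D-\tau^2)>0$ in probability, while $U_n=O(n)$ by Lemma~\ref{lem:degree}. So the power tends to one. The exact permutation test is consistent too: when $T_n>\mu_n$, Chebyshev's inequality bounds its $p$-value by $U_n/(T_n-\mu_n)^2$.
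\end{remark}

\section{Conclusion}

We have proved both limit theorems for ASK-NN from textbook facts. Deleting the query vertices writes the centered statistic exactly as a sum of martingale differences. The normal approximation then needs only two properties of a graph with constant out-degree: its degrees are bounded, and one observation affects a bounded number of arcs. The Poisson limit serves only to establish the limiting constants.

The degree bound grows with $k$ and $d$, and the argument uses the independence of the observations. It does not address growing dimension or the dependent token sequences that motivate the test.

\begin{thebibliography}{99}\small

\bibitem[Athreya et al.(2026)]{athreya}
S.~Athreya, B.~B. Bhattacharya, Y.~Dahiya, K.~Das, S.~Ghoshal, S.~Maniyar, and E.~S. Roy. Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215, 2026.

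\bibitem[Berk(1966)]{berk}
R.~H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.}, 37:51--58, 1966.

\bibitem[Bickel and Breiman(1983)]{bickelbreiman}
P.~J. Bickel and L.~Breiman. Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. \emph{Ann. Probab.}, 11:185--214, 1983.

\bibitem[Bloemena(1964)]{bloemena}
A.~R. Bloemena. \emph{Sampling from a Graph}. Mathematisch Centrum, Amsterdam, 1964.

\bibitem[Brown(1971)]{brown}
B.~M. Brown. Martingale central limit theorems. \emph{Ann. Math. Statist.}, 42:59--66, 1971.

\bibitem[Chatterjee(2008)]{chatterjee}
S.~Chatterjee. A new method of normal approximation. \emph{Ann. Probab.}, 36:1584--1610, 2008.

\bibitem[Chen(2026)]{chen26}
H.~Chen. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271, 2026.

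\bibitem[Chen and Friedman(2017)]{chenfriedman}
H.~Chen and J.~H. Friedman. A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.}, 112:397--409, 2017.

\bibitem[Daniels(1944)]{daniels}
H.~E. Daniels. The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika}, 33:129--135, 1944.

\bibitem[Dette et al.(2026)]{dette}
H.~Dette, R.~R. Kanekar, and M.~Kroll. A graph based two-sample test using martingales. arXiv:2612.40900, 2026.

\bibitem[Efron and Stein(1981)]{efronstein}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem[Hackl et al.(2023)]{hackl}
B.~Hackl, A.~Panholzer, and S.~Wagner. The uncover process for random labeled trees. arXiv:2301.00664, 2023.

\bibitem[Henze(1988)]{henze}
N.~Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.}, 16:772--783, 1988.

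\bibitem[Henze and Penrose(1999)]{henzepenrose}
N.~Henze and M.~D. Penrose. On the multivariate runs test. \emph{Ann. Statist.}, 27:290--298, 1999.

\bibitem[Hoeffding(1961)]{hoeffding}
W.~Hoeffding. The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

\bibitem[Huang and Sen(2022)]{huangsen}
Z.~Huang and B.~Sen. A kernel measure of dissimilarity between $M$ distributions. arXiv:2210.00634, 2022.

\bibitem[Janson(2023)]{janson}
S.~Janson. Uncovering a graph. arXiv:2312.13823, 2023.

\bibitem[Loynes(1970)]{loynes}
R.~M. Loynes. An invariance principle for reversed martingales. \emph{Proc. Amer. Math. Soc.}, 25:56--64, 1970.

\bibitem[Penrose and Yukich(2003)]{penroseyukich}
M.~D. Penrose and J.~E. Yukich. Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.}, 13:277--303, 2003.

\bibitem[Pham et al.(1989)]{pham}
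D.~T. Pham, J.~M\"ocks, and L.~Sroka. Asymptotic normality of double-indexed linear permutation statistics. \emph{Ann. Inst. Statist. Math.}, 41:415--427, 1989.

\bibitem[Schilling(1986)]{schilling}
M.~F. Schilling. Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.}, 81:799--806, 1986.

\bibitem[Steele(1986)]{steele}
J.~M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.}, 14:753--758, 1986.

\bibitem[Stone(1977)]{stone}
C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem[Weber(1980)]{weber}
N.~C. Weber. Central limit theorems for a class of symmetric statistics. \emph{Math. Proc. Cambridge Philos. Soc.}, 88:307--313, 1980.

\bibitem[Zakharov et al.(2026)]{asknn}
S.~Zakharov, R.~Oblovatny, and A.~Zaytsev. ASK-NN: An asymmetric nearest-neighbor test that detects distribution drifts in natural language. arXiv:2607.15607, 2026.

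\bibitem[Zhu and Chen(2021)]{zhuchen}
Y.~Zhu and H.~Chen. Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446, 2021.

\end{thebibliography}
\end{document}
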